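# Does Training a Deep Linear Transformer Discover Newton's Method?

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments, Transformers trained for in-context linear regression behave like second-order solvers, and weights that express such solvers are known. Existing analyses of training, however, end at first-order algorithms. We prove that training finds the second-order method. For a linear Transformer with any number $L$ of untied layers, gradient flow on the final prediction error, started from zero, converges to weights that run the Newton–Schulz iteration on the prompt. With $n$ isotropic Gaussian examples in dimension $d$ and $n/d\ge 2^{O(L^3)}$, the normalized loss converges to $(2^{\pm O(L)}d/n)^{2^L-1}$. By contrast, the loss of $L$ gradient steps with fixed preconditioners cannot decay faster than $n^{-L}$. The learned weights also solve ill-conditioned prompts: depth $\log_2\kappa+\log_2\log(1/\eta)+O(1)$ gives accuracy $\eta$ whenever the prompt covariance has spectrum in $[1/\kappa,1]$.

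## 1 Introduction

Garg et al. (2022) showed that Transformers can be trained to solve regression problems presented in their prompt. A leading explanation is that the forward pass runs an iterative solver (von Oswald et al., 2023). For this explanation to be complete, training has to find the solver. Gatmiry et al. (2024a) studied this question for a looped linear Transformer, in which all layers share their weights and only the labels are updated. They concluded that gradient flow leads to multi-step gradient descent, and they left training without weight sharing open.

Experiments with less restricted models point to a different algorithm. Trained layers transform the covariates as well as the labels (von Oswald et al., 2023), and their error falls at the rate of Newton's method (Fu et al., 2024; Lutz et al., 2025). *Can one prove that training a multilayer Transformer produces a second-order method?*

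We answer this question affirmatively for linear attention. We take the model of Gatmiry et al. (2024a), untie its layers, and also train the block of the value matrix that acts on the covariates. There is one learning rate, no intermediate supervision and no layerwise schedule. Our contributions are the following.

- We prove that gradient flow from zero converges, at every depth, to a Newton–Schulz iteration. The deviation of layer $l$ from the classical coefficients is doubly exponentially small in $l$.
- We determine the limiting loss up to a factor $2^{O(L)}$ in the base. Its exponent is $2^L-1$, whereas gradient descent cannot do better than $L$.
- We classify the isotropic stationary points at which no layer erases the covariates. Each one is a strict saddle or a Newton–Schulz iteration.
- We show that the trained model matches the guarantee of $2^L-1$ gradient steps on prompts far from the training distribution.

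## 2 Related Work

**Training dynamics.** Zhang et al. (2024) proved convergence for one linear attention layer. For several steps, there are results on looped models (Gatmiry et al., 2024a; Bordelon et al., 2025), on chain of thought (Huang et al., 2025), and on loops of two layers with momentum (Chen et al., 2026). Wu et al. (2026) show that a looped model learns the power method. All of these learned algorithms are first-order.

**Second-order methods in Transformers.** The algorithm we obtain is not new. It is an instance of the GD++ update of von Oswald et al. (2023). Vladymyrov et al. (2024) proved that suitable GD++ coefficients reach accuracy $\eta$ in $O(\log\kappa+\log\log(1/\eta))$ layers. Lutz et al. (2025) extracted this update from trained weights, related it to Newton–Schulz, and analyzed it for prescribed coefficients. Fu et al. (2024) and Giannou et al. (2024) give other constructions. In these works, the evidence that training finds such weights is experimental. To our knowledge, ours is the first proof.

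**Loss landscape.** The closest result is Theorem 4 of Ahn et al. (2023), which shows that the gradient norm has infimum zero over the isotropic weights of our model. It does not establish that the infimum is attained, determine the coefficients or the loss, or address convergence. Our reduction to scalar weights follows their symmetry argument, which Bordelon et al. (2025) also use. Lower bounds through polynomial degree appear in Gatmiry et al. (2024b).

## 3 Preliminaries

### 3.1 Linear regression ICL setup

Let $x_1,\dots,x_n,x_q,w^*$ be independent $\mathcal N(0,I_d)$ vectors. Put $X=[x_1,\dots,x_n]$, $y=X^\top w^*$ and $S=XX^\top/n$. The task is to predict $w^{*\top}x_q$ from the prompt

$$Z^{(0)}=\begin{bmatrix}X&x_q\\ y^\top&0\end{bmatrix}.$$

Throughout, $n,L\ge2$, and $C$ denotes a large absolute constant that may change between lines.

### 3.2 Multilayer linear Transformer

With the mask $M=\operatorname{diag}(I_n,0)$, layer $l$ maps $Z=Z^{(l-1)}$ to

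$$Z^{(l)}=Z-\tfrac1nP_lZMZ^\top Q_lZ,\qquad Q_l=\begin{bmatrix}A_l&0\\0&0\end{bmatrix},\quad P_l=\begin{bmatrix}B_l&0\\u_l^\top&1\end{bmatrix}.$$

The prediction is $\mathrm{TF}(Z^{(0)})=-Z^{(L)}_{d+1,n+1}$. All of $A_l,B_l\in\mathbb R^{d\times d}$ and $u_l\in\mathbb R^d$ are trained. The model of Gatmiry et al. (2024a) is the case of tied layers with $B_l=0$.

**Can this model express Newton's method?** The following calculation is known (Ahn et al., 2023; Vladymyrov et al., 2024).

**Proposition 3.1 (Expressivity).** *Set $G_1=I$, $w_1=0$, $H_l=G_l^\top A_lG_l$ and*

$$G_{l+1}=G_l-B_lG_lSH_l,\qquad w_{l+1}^\top=w_l^\top+\big((w^*-w_l)^\top+u_l^\top G_l\big)SH_l .$$

*Then the prediction is $w_{L+1}^\top x_q$.*

*Proof.* Substituting into the layer update shows by induction that the first $d$ rows of $Z^{(l-1)}$ are $G_l[X,x_q]$, and that its last row is $(y^\top,0)-w_l^\top[X,x_q]$. ∎

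Take $u_l=0$. Then each layer makes a gradient step with preconditioner $H_l^\top$. If all $B_l=0$, the preconditioners ignore the prompt. If instead

$$A_l=(9/4)^{l-1}I,\qquad B_l=I/3,\tag{1}$$

then $H_{l+1}=\frac14H_l(3I-SH_l)^2$. In other words, $H_l^{1/2}$ follows the Newton–Schulz iteration for $S^{-1/2}$.

### 3.3 Loss function on the weights

The population loss is $\mathcal L=\mathbb E(\mathrm{TF}(Z^{(0)})-w^{*\top}x_q)^2$. We normalize it as $F=\mathcal L/d$, so that the zero predictor has $F=1$.

Call the weights *isotropic* if $A_l=a_lI$, $B_l=b_lI$ and $u_l=0$. The loss does not depend on $B_L$, so we set $b_L=0$ and write $\theta=(a,b)\in\mathbb R^{2L-1}$.

For orthogonal $O$, the isometry $(A_l,B_l,u_l)\mapsto(OA_lO^\top,OB_lO^\top,Ou_l)$ preserves $\mathcal L$. The common fixed points of these maps are the isotropic weights. The gradient at an isotropic point is therefore isotropic, and the full gradient flow of $\mathcal L$ from such a point is $\dot\theta=-\nabla F(\theta)$.

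For isotropic weights, the prediction error is $w^{*\top}R(S)x_q$, where

$$R(\lambda)=\prod_{l=1}^L(1-a_l\lambda_l),\qquad \lambda_1=\lambda,\quad\lambda_{l+1}=\lambda_l(1-a_lb_l\lambda_l)^2 .$$

Let $m_l$ be the value of $\lambda_l$ at $\lambda=1$. The effective step size of layer $l$ is $s_l=a_lm_l$, and its whitening strength is $v_l=b_ls_l$. Thus $m_{l+1}=m_l(1-v_l)^2$. We call $\theta$ *non-erasing* if $|1-v_l|\ge1/2$ for all $l$, and then define the *defects*

$$\varepsilon_l=1-s_l\quad(l\le L),\qquad \psi_l=\frac{1-3v_l}{1-v_l}\quad(l<L).$$

All defects vanish exactly at the weights (1). For a large absolute constant $C_1$, put

$$\sigma=\sqrt{d/n},\qquad\delta=2^{C_1L}\sigma,\qquad\underline\delta=2^{-C_1L}\sigma,\qquad N=2^L-1 .$$

A *Newton–Schulz point* is a non-erasing $\theta$ with $|\varepsilon_l|,|\psi_l|\le\delta^{2^{l-1}}$ for all $l$. For $\delta\le1/20$, such a point has $a_l=(9/4)^{l-1}(1+O(\delta))$, and $b_l=1/3+O(\delta)$ for $l<L$.

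| Result | Weights | Description |
|---|---|---|
| Theorem 3.2 | Isotropic, non-erasing | Stationary points are strict saddles or Newton–Schulz points |
| Theorem 3.3 | Trained from zero | Gradient flow converges to a Newton–Schulz point |
| Proposition 3.4 | Arbitrary | Lower bounds on the loss |
| Theorem 4.5 | Newton–Schulz point | Second-order accuracy out of distribution |

### 3.4 Convergence

We first describe the landscape.

**Theorem 3.2 (Characterization of stationary points).** *Suppose $\delta\le1/20$, and let $\theta$ be non-erasing.*

1. *$F(\theta)\ge\underline\delta^{2N}$.*
2. *If $\theta$ is stationary and some $a_l=0$, then the Hessian has a negative eigenvalue.*
3. *If $\theta$ is stationary and all $a_l\ne0$, then $\theta$ is a Newton–Schulz point and $F(\theta)\le\delta^{2N}$.*

This leaves open whether training erases the covariates, escapes to infinity or stops at a saddle. Our main result excludes all three.

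**Theorem 3.3 (Convergence of the gradient flow).** *There is an absolute constant $C_2$ such that the following holds when $n\ge2^{C_2L^3}d$. Run gradient flow on $\mathcal L$ in all of $(A_l,B_l,u_l)_{l\le L}$. Start from zero or, more generally, from $B_l=0$, $u_l=0$ and $A_l=a_lI$ with arbitrary $a_l\in[0,1]$. Then the weights converge to a Newton–Schulz point, and for all $t>0$,*

$$\underline\delta^{2N}\le F(\theta(t))\le\max\Big\{\frac{2^{C_2L^2}}t,\ \delta^{2N}\Big\}.$$

Training therefore reaches normalized loss $\eta$ with depth $\log_2\log(1/\eta)+O(1)$, context length $d\,\eta^{-o(1)}$ and time $\eta^{-1-o(1)}$. The next bound puts the exponent $N$ in context.

**Proposition 3.4 (Lower bounds).** *All weights, isotropic or not, satisfy $F\ge(nd)^{-(3^L-1)/2}$. If all $B_l=0$, then $F\ge(nd)^{-L}$.*

Fix $d,L$ and let $n\to\infty$. The trained model has loss $\Theta(n^{-(2^L-1)})$. A model with $B_l=0$, looped or not, needs $2^L-1$ layers to match this rate. No choice of weights matches it with fewer than $L\log_32$ layers.

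**Remark (Initialization and discretization).** By continuous dependence on initial data and convergence of Euler's method, gradient descent also comes arbitrarily close to the limit in Theorem 3.3, provided its step size and its initialization are sufficiently small. That initialization can be random and non-isotropic. We do not quantify how small it must be.

**Remark (General covariance).** Suppose $x_i,x_q\sim\mathcal N(0,\Sigma)$ and $w^*\sim\mathcal N(0,\Sigma^{-1})$. In the variables $\Sigma^{1/2}A_l\Sigma^{1/2}$, $\Sigma^{-1/2}B_l\Sigma^{1/2}$ and $\Sigma^{1/2}u_l$, the loss is the one above. Hence Theorem 3.2 holds with $A_l=a_l\Sigma^{-1}$, and Theorem 3.3 holds for gradient flow in these variables.

## 4 Proof Ideas

The argument has three parts.

- We control the width of the spectrum entering each layer from above and below. Roughly, layer $l$ turns width $\omega$ into $\omega(|\psi_l|+\omega)$.
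- We derive approximate Euler identities for $\log F$. They show that the loss behaves like a monomial in those defects that are not yet small.
- We show that a defect which becomes small during training stays small. Together with two almost monotone quantities, this confines the flow to a compact non-erasing region.

Assume from now on that $\delta\le1/20$ and that $\theta$ is non-erasing. For polynomials, define $\langle p,q\rangle=\frac1d\mathbb E\operatorname{tr}p(S)\bar q(S)$, so that $F=\|R\|^2$. Put $\xi_l=\lambda_l/m_l-1$. Then

$$R=\prod_lT_l,\qquad T_l=\varepsilon_l-s_l\xi_l=\varepsilon_l(1+\xi_l)-\xi_l,\qquad\xi_{l+1}=\pi_{\psi_l}(\xi_l),$$

where, with $c=(1-\psi)/2$,

$$\pi_\psi(\xi)=(1+\xi)(1-c\xi)^2-1=\psi\xi+(c^2-2c)\xi^2+c^2\xi^3,\qquad\partial_\psi\pi_\psi=\xi(1+\xi)(1-c\xi).\tag{2}$$

Here $c=v/(1-v)\in[-3,1]$. In particular, $\Phi=\log\|R\|$ is a function of the defects alone. Let $k=2\cdot3^L$.

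**Lemma 4.1 (Width of the Wishart spectrum).** *For $\deg q\le k-1$ and $r\in\mathbb C$,*

$$\|(\lambda-1)q\|\le C\sqrt k\,\sigma\|q\|,\qquad\|(\lambda-r)q\|\ge\frac{\sigma}{Ck^6}\|q\| .$$

Both bounds have the scale $\sigma$. This is why a context length linear in $d$ suffices.

**Lemma 4.2 (Widths in later layers).** *There are numbers $0<\omega_l^-\le\omega_l^+$ such that, for $\deg q\le k-3^{l-1}$ and $r\in\mathbb C$,*

$$\|\xi_lq\|\le\omega_l^+\|q\|,\qquad\|(\xi_l-r)q\|\ge\omega_l^-\|q\| .$$

*With $\tau_l=(\omega_l^+)^3/(\omega_l^-)^2\ge\omega_l^+$, they satisfy*

$$\tau_1\le Ck^{14}\sigma,\qquad\tau_{l+1}\le C\tau_l(|\psi_l|+\tau_l),\qquad\omega_{l+1}^-\ge(\omega_l^-)^2/4 .$$

It follows that $\tau_l\le2^{O(L)}\sigma$. We choose $C_1$ so that $Ck\tau_l\le\delta$ for every absolute constant $C$ in the proofs of Lemmas 4.2–4.4.

Next define $\alpha_l=\varepsilon_l\partial_{\varepsilon_l}\Phi$ and $\beta_l=\psi_l\partial_{\psi_l}\Phi$, with $\beta_L=0$.

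**Lemma 4.3 (Euler identities).** *There are an absolute constant $C_0$ and numbers $E_1,\dots,E_{L+1}$, with $E_{L+1}=0$, such that:*

- *(a) if $|\varepsilon_l|\ge4\tau_l$, then $|\alpha_l-1|\le2\tau_l/|\varepsilon_l|$;*
- *(b) if $|\psi_l|\ge C_0\tau_l$, then $|\beta_l-E_{l+1}|\le Ck\tau_l/|\psi_l|$;*
- *(c) in all cases, $|E_l+\alpha_l+\beta_l-1-2E_{l+1}|\le Ck\tau_l$.*

The number $E_l$ measures how $\Phi$ responds when the spectrum entering layer $l$ is widened. At a stationary point with all $a_l\neq0$, (c) gives $E_l\approx2^{L-l+1}-1>0$. Then (b) forces each $\psi_l$ to be small, so each layer squares the width. Approximate stationarity is enough for this conclusion.

**Lemma 4.4 (Small derivatives imply Newton–Schulz).** *If $|\alpha_l|,|\beta_l|\le1/10$ for all $l$, then $\theta$ is a Newton–Schulz point and $F\le\delta^{2N}$.*

### 4.1 Out of distribution generalization

Typical training prompts have $S\approx I$. Nevertheless, they determine the weights accurately enough for the model to handle much harder prompts.

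**Theorem 4.5.** *Let $\theta$ be a Newton–Schulz point with $\delta\le1/20$, such as the limit in Theorem 3.3. Consider any noiseless prompt, with attention normalized by its own length, whose empirical covariance satisfies $\zeta I\preceq S\preceq(2-\zeta)I$ for some $0<\zeta<1$. Then*

$$\big(\mathrm{TF}(Z^{(0)})-w^{*\top}x_q\big)^2\le2\max\{1-\zeta,\,10\delta\}^{2(2^L-1)}\,|w^*|^2|x_q|^2 .$$

The corresponding bound of Gatmiry et al. (2024a) has exponent $2L$. The gap is inherent to models with all $B_l=0$. At $S=\lambda I$, their error is governed by polynomials of degree $L$ that equal $1$ at $\lambda=0$. By the extremal property of Chebyshev polynomials, their worst-case relative error is at least $e^{-O(L\sqrt\zeta)}$ for $\zeta\le1/2$.

## 5 Conclusion

When its layers are untied and can update the covariates, a linear Transformer trained from zero learns a second-order algorithm. The proof covers population gradient flow, noiseless Gaussian data, long contexts and the block structure of Section 3.2. We have not shown that the limit is a global minimizer over all matrices, and the best exponent over all matrices lies between $2^L-1$ and $(3^L-1)/2$. Other open questions are training with short or ill-conditioned prompts, large non-isotropic initializations, and softmax attention.

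## A Landscape and Convergence of Gradient Flow

### A.1 Spectral widths

We use three standard facts.

- **(F1)** A vector-valued polynomial $h$ of degree $m$ in independent standard Gaussians satisfies $\|h\|_{L^p}\le(p-1)^{m/2}\|h\|_{L^2}$ for $p\ge2$ (Janson, 1997, Chapter 5).
- **(F2)** For $n\ge d$, the singular values of $X$ lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F3)** Householder bidiagonalization gives an orthogonal $O$ with $Oe_1=e_1$ and $OSO^\top=YY^\top/n$. Here $Y$ is lower bidiagonal, with independent entries $Y_{ii}\sim\chi_{n-i+1}$ and $Y_{i+1,i}\sim\chi_{d-i}$ (Dumitriu and Edelman, 2002).

**Proof of Lemma 4.1.** We may take $q$ and $r$ real, by splitting $q$ into real and imaginary parts and using $|\lambda-r|\ge|\lambda-\operatorname{Re}r|$. The choice of $C_1$ makes $k^2\sigma$ as small as we need.

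Rotation invariance gives $\|q\|=\|q(S)e_1\|_{L^2}$. For any random variable $U$, Hölder's inequality and (F1) with $p=2+2/k$ give

$$\|U\,q(S)e_1\|_{L^2}\le e^2\|U\|_{L^{2k+2}}\|q\| .\tag{3}$$

For $U=\|S-I\|_{\rm op}$, (F2) yields $\|U\|_{L^{2k+2}}\le C\sqrt k\sigma$. This proves the upper bound. For the lower bound, fix a large absolute constant $C'$.

*Case $d\le C'k^5$.* Let $h(X)=p(S)e_1$ with $\deg p\le k$, so that $\langle X,\nabla\rangle h=2Sp'(S)e_1$. The operator $\langle X,\nabla\rangle-\Delta$ multiplies the $j$th Hermite component of $h$ by $j\le2k$. Also,

$$\|\Delta h\|_{L^2}\le\sqrt{nd}\,\|\nabla^2h\|_{L^2}\le2k\sqrt{nd}\,\|h\|_{L^2}.$$

Hence $\|\lambda p'\|\le2k\sqrt{nd}\,\|p\|$. Apply this to $q$ and to $p=(\lambda-r)q$. Using the upper bound for the first inequality,

$$\tfrac12\|q\|^2\le\langle\lambda q,q\rangle=\langle\lambda p',q\rangle-\langle\lambda q',p\rangle\le4k\sqrt{nd}\,\|p\|\|q\| .$$

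Thus $\|p\|\ge\sigma\|q\|/(8kd)$, which suffices.

*Case $d>C'k^5$.* Let $\Pi$ be the adjacency matrix of the path on $k+1$ vertices, and let $x$ be supported on the first $k$ coordinates. We claim that $\hat x=(\Pi-\mu)x$ satisfies $|\hat x|\ge|x|/k^2$ for every real $\mu$.

If $\mu=2\cos\vartheta$, back substitution gives

$$x_i=\sum_{j=0}^{k-i}\frac{\sin((j+1)\vartheta)}{\sin\vartheta}\,\hat x_{i+1+j}.$$

The coefficients are at most $j+1$ in modulus, so $|x|\le k^2|\hat x|$. If $|\mu|>2$, then $|\hat x|\ge(2-\|\Pi\|)|x|\ge|x|/k^2$, because $\|\Pi\|=2\cos\frac\pi{k+1}$. This proves the claim.

Now let $\tilde S=OSO^\top$ be the tridiagonal matrix in (F3). The vector $x=q(\tilde S)e_1$ is supported on the first $k$ coordinates, and $|x|=|q(S)e_1|$. Write the leading $(k+1)\times(k+1)$ block of $\tilde S$ as $I+\sigma\Pi+\Xi$.

By Gaussian concentration of $\chi$ variables, each entry of $\Xi$ has $L^{2k+2}$ norm $O(\sqrt{k/n}+\sigma^2)$. Since $\Xi$ is tridiagonal with $O(k)$ entries, the same bound holds for $\|\Xi\|_{\rm op}$. The claim and (3) give

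$$\|(\lambda-r)q\|\ge\sigma\big(k^{-2}-C\sqrt{k/d}-C\sigma\big)\|q\|\ge\frac\sigma{2k^2}\|q\| .\qquad∎$$

**Proof of Lemma 4.2.** Take $\omega_1^\pm$ from Lemma 4.1. For the induction step, drop the index $l$. By the bound on $\tau$ obtained so far, $\omega^+$ is smaller than any absolute constant we need. We may take $r$ real.

If $\deg q\le k-3^l$, the hypothesis can be applied three times in succession, since $\deg\xi_l\le3^{l-1}$. In particular, (2) gives

$$\|\pi(\xi)q\|\le\big(|\psi|\omega^++16(\omega^+)^2\big)\|q\| .$$

Let $C_0$ be a large absolute constant.

*Case A: $|\psi|\ge C_0\omega^+$.* Set

$$\omega_{l+1}^+=2|\psi|\omega^+,\qquad\omega_{l+1}^-=|\psi|\omega^-/2 .$$

The upper bound holds, and the triangle inequality gives the lower bound when $|r|\ge3|\psi|\omega^+$. For smaller $|r|$, the intermediate value theorem provides $\mu$ with $|\mu|\le6\omega^+$ and $\pi(\mu)=r$. Then

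$$\pi(\xi)-r=(\xi-\mu)\big[\psi+(c^2-2c)(\xi+\mu)+c^2(\xi^2+\xi\mu+\mu^2)\big].$$

The first factor multiplies norms by at least $\omega^-$. The second multiplies them by at least $|\psi|-O(\omega^+)\ge|\psi|/2$.

*Case B: $|\psi|<C_0\omega^+$.* Set

$$\omega_{l+1}^+=2C_0(\omega^+)^2,\qquad\omega_{l+1}^-=(\omega^-)^2/4 .$$

Again the upper bound holds, and the triangle inequality handles $|r|\ge2\omega_{l+1}^+$. For smaller $|r|$, the coefficients of $\pi-r$ are within $O(\omega^+)$ of those of $\xi^2(\xi-3)/4$. So $\pi-r=c^2\prod_{i=1}^3(\xi-\mu_i)$ with $|\mu_3|\ge2$. This product multiplies norms by at least $c^2(\omega^-)^2(2-\omega^+)\ge\omega_{l+1}^-$.

The stated recursions follow from these definitions. ∎

### A.2 Stationary points

**Proof of Lemma 4.3.** Write $R=U_l\,R_l(\xi_l)$, where $U_l=\prod_{j<l}T_j$ and $R_l$ expresses $\prod_{j\ge l}T_j$ as a polynomial in $\xi_l$. Define

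$$\mathcal D_l[p]=\frac{\langle R,\,U_lR_l'(\xi_l)\,p\rangle}{\|R\|^2},\qquad E_l=\mathcal D_l[\xi_l],\qquad\mathcal D_{L+1}=0 .$$

All polynomials below have degree at most $\frac32 3^L$, so Lemma 4.2 applies to them.

We have $R_l'(\xi)=\sum_\mu R_l(\xi)/(\xi-\mu)$, summed over at most $k$ complex roots. Therefore $\|U_lR_l'(\xi_l)\|\le k\|R\|/\omega_l^-$. Using this with $l+1$ in place of $l$ gives

$$|\mathcal D_{l+1}[\xi_l^j]|\le k(\omega_l^+)^j/\omega_{l+1}^-\qquad(j=2,3).\tag{4}$$

Put $q_l=R/T_l$ and $\gamma_l=\langle R,\xi_lq_l\rangle/\|R\|^2$. The chain rule and the identity $\varepsilon_l(1+\xi_l)=T_l+\xi_l$ give

$$\alpha_l=1+\gamma_l,\qquad\beta_l=\mathcal D_{l+1}[\psi\,\partial_\psi\pi],\qquad E_l=-s_l\gamma_l+\mathcal D_{l+1}[\xi\pi'],\qquad E_{l+1}=\mathcal D_{l+1}[\pi],$$

where $\pi$ and its derivatives are evaluated at $(\psi_l,\xi_l)$. By Lemma 4.2,

$$\|T_lq\|\ge\max\big\{|s_l|\omega_l^-,\ |\varepsilon_l|-|s_l|\omega_l^+\big\}\|q\| .\tag{5}$$

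(a) If $|\varepsilon_l|\ge4\tau_l$, then (5) and $|s_l|\le1+|\varepsilon_l|$ give $\|q_l\|\le2\|R\|/|\varepsilon_l|$. Hence $|\gamma_l|\le2\tau_l/|\varepsilon_l|$.

(b) Here Case A applies. By (2), $\psi\partial_\psi\pi-\pi$ is a combination of $\xi^2$ and $\xi^3$ with bounded coefficients. So (4) gives

$$|\beta_l-E_{l+1}|\le\frac{Ck(\omega_l^+)^2}{|\psi_l|\omega_l^-}\le\frac{Ck\tau_l}{|\psi_l|}.$$

(c) By (2), $\xi\pi'+\psi\partial_\psi\pi-2\pi=\psi(1-c)\xi^2+(c^2-\psi c)\xi^3$. Therefore

$$E_l+\alpha_l+\beta_l-1-2E_{l+1}=\varepsilon_l\gamma_l+\mathcal D_{l+1}\big[\psi(1-c)\xi^2+(c^2-\psi c)\xi^3\big].$$

The two bounds in (5) together give $|\varepsilon_l|\|q_l\|\le(1+\omega_l^+/\omega_l^-)\|R\|$, so $|\varepsilon_l\gamma_l|\le2\tau_l$. By (4), the last term is at most $Ck(|\psi_l|+\omega_l^+)(\omega_l^+)^2/\omega_{l+1}^-$ in modulus. This is $O(k\tau_l)$ in both Case A and Case B. ∎

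**Proof of Lemma 4.4.** Part (a) of Lemma 4.3 forces $|\varepsilon_l|<4\tau_l$. Backward induction with (c) gives $E_l\ge1/2$ for all $l\le L$. For $l<L$, part (b) then forces $|\psi_l|\le Ck\tau_l$.

Lemma 4.2 now gives $\tau_{l+1}\le Ck\tau_l^2$. Using one large constant $C$ in all these bounds,

$$Ck\tau_l\le(Ck\tau_1)^{2^{l-1}}\le\delta^{2^{l-1}} .$$

So $\theta$ is a Newton–Schulz point. Finally, $\|T_lq\|\le6\tau_l\|q\|$, whence $\|R\|\le\prod_l6\tau_l\le\delta^N$. ∎

**Proof of Theorem 3.2.**

(1) Considering $|s_l|\ge1/2$ and $|s_l|<1/2$ separately in (5) gives $\|T_lq\|\ge\frac14\omega_l^-\|q\|$. By Lemma 4.2, $\omega_l^-/4\ge(\omega_1^-/4)^{2^{l-1}}$. Hence $\|R\|\ge(\omega_1^-/4)^N\ge\underline\delta^N$.

(2) The loss depends on $(a_l,b_l)$ through $a_l$ and $a_lb_l$. At $a_l=0$, it follows that $\partial_{b_l}^2\Phi=0$ and that $\partial_{a_l}\Phi$ is affine in $b_l$. At $b_l=0$ this affine function equals $-m_l\alpha_l$, which is nonzero by Lemma 4.3(a). It vanishes at the stationary point, so $l<L$ and $\partial_{a_l}\partial_{b_l}\Phi\ne0$. The corresponding $2\times2$ block of the Hessian is indefinite.

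(3) If all $a_l\ne0$, the defects are local coordinates, since they determine $v_l$, $m_l$, $a_l=s_l/m_l$ and $b_l=v_l/s_l$ smoothly. Thus $\alpha_l=\beta_l=0$, and Lemma 4.4 applies. ∎

### A.3 Gradient dominance

Assume now that $n\ge2^{C_2L^3}d$. Write $X\lesssim Y$ for $X\le2^{CL^2}Y$, and write $\tilde O(Y)$ for a term of modulus $\lesssim Y$. The hidden constants do not depend on $C_2$.

Let $z=(\varepsilon,\psi)\in\mathbb R^{2L-1}$ be the vector of defects, and put $\partial_i=\partial_{z_i}$ and $\Gamma=|\nabla_\theta\Phi|$. Let $\Omega$ be the set of $\theta$ such that, for every $l$,

$$0\le s_l\le2,\qquad v_l\le\tfrac12,\qquad|b_l|\le4^{L+1},\qquad\text{and}\qquad\big(|b_l|\le a_l\ \text{ or }\ s_l\ge\tfrac12\big).$$

On $\Omega$ we have $4^{1-l}\le m_l\lesssim1$, $0\le a_l\le4^l/2$ and $-1\le\psi_l\le3$. So $\Omega$ is compact and its points are non-erasing.

The first and second derivatives of $z(\theta)$ are $\tilde O(1)$ on $\Omega$. To see this, differentiate $\log m_{l+1}=\log m_l+2\log(1-a_lb_lm_l)$ once and twice. Each resulting recursion has multiplier $\psi_l$ and an inhomogeneous term that is $\tilde O(1)$.

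The following vector fields in $\theta$ change one defect at unit speed and fix all the others. We read $0/0$ as $0$.

$$\partial_{\varepsilon_l}=-\frac1{m_l}\Big(\partial_{a_l}-\frac{b_l}{a_l}\partial_{b_l}\Big),\qquad\partial_{\psi_l}=-\frac{(1-v_l)^2}2\Big(\frac1{s_l}\partial_{b_l}+\frac2{1-v_l}\sum_{j>l}a_j\partial_{a_j}\Big).\tag{6}$$

The first has norm $\lesssim1$ on $\Omega$. So does the second wherever $|\psi_l|\le1/2$ or $s_l\ge1/2$. In the former case $v_l\ge1/5$, and hence $s_l=v_l/b_l\gtrsim1$.

**Lemma A.1 (Gradient dominance).** *At each $\theta\in\Omega$, either $\Gamma\gtrsim1$, or $\theta$ is a Newton–Schulz point with $F\le\delta^{2N}$.*

*Proof.* Suppose $\Gamma\le2^{-CL^2}$ with $C$ large. By (6), $|\alpha_l|\le1/10$ for all $l$. Lemma 4.3(a) then gives $s_l\ge1/2$. By (6) again, $|\beta_l|\le1/10$. Apply Lemma 4.4. ∎

Put $\rho=\sigma^{1/2}$, and call a defect *small* if its modulus is less than $\rho$. Define integers by $N_{L+1}=0$ and

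$$N_l=\mathbf 1\{\varepsilon_l\text{ small}\}+\big(1+\mathbf 1\{\psi_l\text{ small}\}\big)N_{l+1}.$$

Then $0\le N_l<2^L$, and $N_l\ge1$ exactly when some $\varepsilon_j$ with $j\ge l$ is small.

**Lemma A.2 (Derivatives in the defects).** *If $\theta\in\Omega$ and some defect is not small, then $\Gamma\gtrsim1$ and*

$$z_i\partial_i\Phi=\tilde O(\rho\Gamma)+\begin{cases}0&\text{if $z_i$ is small},\\1&\text{if $z_i=\varepsilon_l$ is not small},\\N_{l+1}&\text{if $z_i=\psi_l$ is not small}.\end{cases}$$

*Proof.* Since $\delta<\rho$, Lemma A.1 gives $\Gamma\gtrsim1$. The first case follows from (6).

For defects that are not small, Lemma 4.3(a,b) gives $\alpha_l=1+\tilde O(\rho)$ and $\beta_l=E_{l+1}+\tilde O(\rho)$, because $k\tau_l/\rho\lesssim\rho$. Insert these estimates and the first case into Lemma 4.3(c). Backward induction gives $E_l=N_l+\tilde O(\rho\Gamma)$, which completes the proof. ∎

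### A.4 Proof of Theorem 3.3

We show that the flow never leaves $\Omega$. Since $\nabla F=2F\nabla\Phi$, and $F$ is bounded above and below on $\Omega$, we may change time so that $\theta'=-\nabla\Phi$. Put

$$f_l=\partial_{\varepsilon_l}\Phi,\qquad g_l=\frac{2\,\partial_{\psi_l}\Phi}{(1-v_l)^2},\qquad h_l=\sum_{j\ge l}a_ja_j',$$

with $g_L=h_{L+1}=0$. Multiplying the fields (6) by $s_l$ gives the first two identities below, and the third follows from them:

$$a_la_l'-b_lb_l'=s_lf_l,\qquad b_l'=s_lg_l-\frac{2s_lh_{l+1}}{1-v_l},\qquad h_l=s_lf_l+v_lg_l+\psi_lh_{l+1}.\tag{7}$$

The first is analogous to the balancedness laws of Du et al. (2018). By Lemma 4.3(a), $f_l>0$ whenever $\varepsilon_l\ge\rho$.

Let $T$ be the supremum of the times up to which the flow stays in $\Omega$. If $a_l(0)=0$, then $a_l'(0)=f_l>0$ and $b_l'(0)=0$. So for every allowed initialization, $|b_l|<a_l$ at small positive times, and $T>0$.

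Suppose that $T<\infty$, and work on $[0,T]$. We have $\Phi(\theta(0))\le L\log2$, so Theorem 3.2(1) gives

$$\int_0^T\Gamma^2=\Phi(\theta(0))-\Phi(\theta(T))\lesssim\log(1/\sigma).\tag{8}$$

Define radii $r_p=\sigma^{1/4}\Theta^p$ for $0\le p\le2L-1$, where $\Theta=2^{O(L^2)}$ is fixed in Step 2. Take $C_2$ so large that $r_*=r_{2L-1}\le\sigma^{1/8}$, and that every term of size $\tilde O(r_*\log(1/\sigma))$ below is less than $1/100$.

We divide time into stages. Initially all defects are *free*. In stage $p$, exactly $p$ defects are *captured*. The stage ends as soon as some free defect is at most $r_p$, and one such defect is then captured permanently. A stage may have length zero.

All defects start nonnegative. Hence a defect captured at the end of stage $p$ lies in $[0,r_p]$ at that moment, and it exceeds $r_0$ at all earlier times.

**Step 1: $\psi_l$ is captured only after some $\varepsilon_j$ with $j>l$.**

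Suppose the first violation is the capture of $\psi_l$ at time $t_1$. No $\varepsilon_j$ with $j>l$ has been captured, and therefore no $\psi_j$ with $j>l$ has been captured either. On $[0,t_1)$, these defects and $\psi_l$ all exceed $r_0>\rho$.

It follows that $f_j>0$ for $j>l$, and that $N_{j+1}=0$ for $j\ge l$. Lemma A.2 gives $g_j=\tilde O(\rho\Gamma/r_0)=\tilde O(r_0\Gamma)$ for $j\ge l$. Since $0<\psi_j\le3$, the third identity in (7) gives $-h_{l+1}\lesssim r_0\Gamma$. The second then gives

$$b_l'\lesssim r_0\Gamma\lesssim r_0\Gamma^2 .$$

By (8), $b_l(t_1)\le1/100$. So $v_l(t_1)\le1/50$ and $\psi_l(t_1)>1/2$, which contradicts its capture.

**Step 2: during stage $p\ge1$, every captured defect has modulus at most $r_p$.**

Let $K$ be the set of captured indices, and let $r=r_{p-1}$. By induction, $|z_i|\le r$ for $i\in K$ at the start of the stage.

Let $J=\partial z/\partial\theta$, let $J_K$ consist of its rows in $K$, and put $W=J_KJ_K^\top$. As long as $|z_i|\le1/2$ for $i\in K$, the fields (6) give a right inverse of $J_K$ of norm $\lesssim1$. Hence $W$, $W^{-1}$ and their first derivatives are $\tilde O(1)$. Fix a uniform bound $\Lambda$ for $2L\|W^{-1}\|$, with $1\le\Lambda\lesssim1$, and define

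$$V=z_K^\top W^{-1}z_K .$$

At the start of the stage, $V\le\Lambda r^2$. We claim that $V$ never reaches $2\Lambda r^2$. Otherwise, take the first time it does, and the preceding interval on which $\Lambda r^2\le V\le2\Lambda r^2$. On this interval $|z_K|\lesssim r$ and $\max_{i\in K}|z_i|\ge r\ge\rho$. Since $z'=-JJ^\top\partial_z\Phi$,

$$V'=-2\sum_{i\in K}z_i\partial_i\Phi-2z_K^\top W^{-1}J_KJ_{K^c}^\top\,\partial_{K^c}\Phi+z_K^\top(W^{-1})'z_K .$$

Apply Lemma A.2 to the first sum. All its main terms are nonnegative, and at least one is $\ge1$. Indeed, a captured $\varepsilon_l$ that is not small contributes $1$. If every captured $\varepsilon_j$ is small, then some captured $\psi_l$ is not small, and Step 1 gives $N_{l+1}\ge1$. So the first term of $V'$ is at most $-2+\tilde O(\rho\Gamma)$.

Free defects are at least $r_p=\Theta r$, so Lemma A.2 gives $|\partial_{K^c}\Phi|\lesssim(1+\rho\Gamma)/(\Theta r)$. The hidden constants do not depend on $\Theta$. For $\Theta=2^{O(L^2)}$ large enough, the second term of $V'$ is therefore at most $1+\rho\Gamma$.

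The third term is $\tilde O(r^2\Gamma)$. Using $\rho\le r^2$ and the inequality $x-1\le x^2$, we obtain

$$V'\le-1+\tilde O(r^2\Gamma)\lesssim r^4\Gamma^2 .$$

By (8), $V$ increases on the interval by at most $\tilde O(r^4\log(1/\sigma))<r^2$. This is a contradiction. Thus $|z_K|\lesssim r$ throughout the stage, and $|z_K|\le\Theta r=r_p$ for large $\Theta$.

**Step 3: $\theta(T)$ lies in the interior of $\Omega$.**

Free defects are nonnegative, and captured defects have modulus at most $r_*$. Therefore

$$s_l\le1+r_*<2,\qquad v_l\le\tfrac13+r_*<\tfrac12 .$$

While $\varepsilon_l$ is free, $f_l>0$, and (7) gives $(a_l^2-b_l^2)'=2s_lf_l\ge0$. So $|b_l|<a_l\le4^L$ and $s_l>0$ at all positive times up to the capture of $\varepsilon_l$.

After that capture, $s_l\ge1-r_*>1/2$ and $b_l=v_l/s_l<1$. It remains to bound $b_l$ from below for $l<L$.

Whenever $b_l\le0$, we have $\psi_l\ge1$. Lemma A.2 then gives $\Gamma\gtrsim1$ and $-g_l\lesssim\rho\Gamma$. Also $|h_{l+1}|\lesssim\Gamma$. From (7) and $s_l(1-b_l)=1-v_l-\varepsilon_l$,

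$$\Big(\tfrac12(1-b_l)^2-\sum_{j>l}a_j^2\Big)'=-(1-b_l)s_lg_l-\frac{2\varepsilon_lh_{l+1}}{1-v_l}\lesssim r_*\Gamma\lesssim r_*\Gamma^2 .$$

If $b_l(T)<0$, integrate from the capture time or from the last zero of $b_l$, whichever is later. At that time $|b_l|\le4^L$. Using (8) and $\sum_ja_j^2\le16^L/3$,

$$(1-b_l(T))^2\le(1+4^L)^2+\tfrac23\,16^L+1<4\cdot16^L .$$

So $|b_l(T)|<4^{L+1}$. Every condition defining $\Omega$ thus holds strictly at time $T$, which contradicts the definition of $T$.

**Step 4: convergence and rate.**

The flow stays in the compact set $\Omega$ for all time. A bounded gradient trajectory of a real-analytic function converges to a stationary point (Łojasiewicz, 1984). By Lemma A.1, the limit is a Newton–Schulz point.

Return to the original time. While $F>\delta^{2N}$, Lemma A.1 gives

$$\frac{d}{dt}\frac1F=\frac{|\nabla F|^2}{F^2}=4\Gamma^2\gtrsim1 .$$

Since $F$ is nonincreasing, this proves the upper bound. The lower bound is Theorem 3.2(1). ∎

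### A.5 Lower bounds and out of distribution error

**Proof of Proposition 3.4.** By Proposition 3.1, $(w^*-w_{L+1})^\top$ equals $w^{*\top}\mathcal R$ plus a term that does not depend on $w^*$, where

$$\mathcal R=(I-SH_1)\cdots(I-SH_L).$$

Hence $\mathcal L\ge\mathbb E\|\mathcal R\|_F^2$. The matrix $\mathcal R$ equals $I$ at $S=0$. Its entries are polynomials in the entries of $S$, of degree at most $D=(3^L-1)/2$, or at most $D=L$ when all $B_l=0$.

The variable $t=\|X\|_F^2/2$ has the Gamma law with shape $\nu=nd/2$, and is independent of $X/\|X\|_F$. Given $X/\|X\|_F$, each diagonal entry of $\mathcal R$ is a polynomial $p(t)$ of degree at most $D$ with $p(0)=1$. The orthonormal Laguerre polynomials of this law satisfy $\ell_j(0)^2=\binom{j+\nu-1}j$. By Cauchy–Schwarz,

$$1\le\mathbb E\,p(t)^2\sum_{j\le D}\ell_j(0)^2=\binom{D+\nu}D\mathbb E\,p(t)^2\le(nd)^D\,\mathbb E\,p(t)^2 .$$

Summing over the $d$ diagonal entries proves both bounds. ∎

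**Proof of Theorem 4.5.** For $|\xi|\le1$ and $|\psi|\le1$, (2) gives $|\pi_0(\xi)|=\xi^2-\xi^2(1+\xi)/4$ and $|\partial_\psi\pi_\psi(\xi)|\le2|\xi|(1+\xi)$. Hence

$$|\pi_\psi(\xi)|\le\xi^2+|\xi|(1+\xi)\big(2|\psi|-|\xi|/4\big)\le\max\{|\xi|,10|\psi|\}^2 ,$$

where the last step considers $|\xi|\ge8|\psi|$ and $|\xi|<8|\psi|$ separately.

Let $\gamma=\max\{1-\zeta,10\delta\}<1$. By induction, $|\xi_l(\lambda)|\le\gamma^{2^{l-1}}$ for all $\lambda\in[\zeta,2-\zeta]$. Therefore

$$|T_l|\le|\xi_l|+2|\varepsilon_l|\le\gamma^{2^{l-1}}\big(1+2\cdot10^{-2^{l-1}}\big).$$

Multiplying over $l$ gives $\|R(S)\|_{\rm op}\le\frac54\gamma^N$. The prediction error is $w^{*\top}R(S)x_q$, and the claim follows. ∎
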